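# A Short Convergence Proof for Optimal Stopping under Uncertainty in Drift and Jump Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje (2018) proposed a three-step Monte Carlo method for robust optimal stopping with finitely many exercise dates, in a Brownian-Poisson filtration with bounded ambiguity. Their main theorem says that its three estimators converge to the true value and that the third is biased high. We give a short, self-contained proof for square-integrable rewards. It rests on one change-of-measure identity, a pasting argument and Bessel's inequality.

The bias assertion needs only the original standing assumptions. Convergence holds almost surely for the first two estimators and in probability for the third, under explicit conditions. The bases must span, and in the second step they must be continuous and of linear growth in the two added state variables. The penalty must also be mildly regular in time. This is automatic for time-independent penalties, and we show that it cannot simply be dropped.

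**Keywords:** Optimal stopping; Model uncertainty; Duality; BSDEs; Regression; Monte Carlo simulation.

**AMS Subject Classification:** 60G40, 60H10, 65C05.

# 1 Introduction

A decision-maker who must choose when to act often cannot say which probabilistic model governs the reward. A common response is to add to each model's expected reward a penalty for its implausibility, and to take the smallest result; see Gilboa and Schmeidler [9] and Föllmer and Schied [8]. Optimal stopping for such evaluations is studied in, among others, Riedel [18] and Krätschmer and Schoenmakers [14].

For a single model, stopping problems are routinely solved by regression (Longstaff and Schwartz [16]). The answer is then certified by martingale duality (Rogers [19], Haugh and Kogan [10], Andersen and Broadie [1]). Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje [13], henceforth KLLSS, carried this program over to uncertain drifts and jump intensities. Their method produces a primal estimator, a dual estimator, and a second dual estimator obtained by forward simulation. Their Theorem 16 asserts that all three converge, and that the mean of the last is an upper bound before any limit is taken.

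The original proof takes existence, Bellman's principle and duality from three theorems in [14]. It takes the solution of backward stochastic differential equations (BSDEs) from Tang and Li [20], and the convergence of their time discretization from Bouchard and Elie [3]. The last of these concerns forward-backward systems with Lipschitz coefficients. Here the rewards are only square-integrable, and the terminal value in the second step changes with the grid, so a further argument is required. Two related papers treat different estimators. Laeven, Schoenmakers, Schweizer and Stadje [15] consider multiple stopping with positively homogeneous convex drivers, and Bender, Schweizer and Zhuo [2] bound the solution of the time-discretized equation.

In this paper we prove the theorem directly. Apart from textbook stochastic calculus, the only imported results are martingale representation and the existence of a Borel minimizer. The proof has three parts.

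First, every square-integrable payoff is the sum of its evaluation and an explicit nonlinear martingale, and these martingales can be pasted at stopping times. This gives the value of the stopping problem and its dual bound in a few lines. It also shows that the exact dual payoff is *a constant plus the Doob martingale*. The BSDE of the second step therefore needs no analysis of its own.

Second, one step of the backward scheme computes Fourier coefficients with respect to an orthonormal system. Bessel's inequality then gives a stability estimate for arbitrary square-integrable terminal values, which covers all three regression passes.

Third, one identity expresses the excess cost of a suboptimal model as the mean of a non-negative gap. The sign of the gap gives the upward bias, and its size gives the convergence of the third estimator.

The individual techniques are known, and our contribution is to reduce the theorem to them. The fixed point argument goes back to Pardoux and Peng [17], and the gap identity is the verification argument of El Karoui, Peng and Quenez [7]. The pathwise constancy of the dual maximum is classical for linear expectations [10, 19] and is proved in [15] for subadditive, sensitive evaluations. The stability estimate is a stripped-down form of those in Zhang [21], Bouchard and Touzi [4] and [3]. The limits in the sample size and the basis follow Clément, Lamberton and Protter [6] and KLLSS, with the domination argument of Jennrich [12].

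Our statement is more explicit than the printed one in three respects.

- We specify the mode of convergence: almost sure or in probability, the latter being the sense in which KLLSS use their theorem.
- We impose conditions on the time dependence of the penalty. They hold in all examples of KLLSS. Without any such condition the convergence assertion is false (Remark 4).
- We make the spanning assumption precise for the second step, whose state process moves during the passage to the limit. Here we add continuity and linear growth (Remark 5).

Section 2 describes the problem and Section 3 contains the duality theory. Section 4 presents the algorithm and the main result. Section 5 recovers the result of KLLSS on exercise rules, and Section 6 concludes. The proofs are in the Appendix.

# 2 Problem Description

## 2.1 Setting and Rewards

Let $W$ be a $d$-dimensional Brownian motion. Let $N^1,\dots,N^k$ be Poisson processes with intensities $\lambda_P^a>0$, independent of each other and of $W$. Let $(\mathcal F_t)_{t\le T}$ be their augmented filtration, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. We collect the drivers in the martingale

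$$B_t=\Big(W_t,\ \frac{N^1_t-\lambda_P^1t}{\sqrt{\lambda_P^1}},\dots,\frac{N^k_t-\lambda_P^kt}{\sqrt{\lambda_P^k}}\Big),\qquad \langle B^a,B^b\rangle_t=\delta_{ab}\,t .$$

Products of vectors are scalar products. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The space $\mathcal H^2$ consists of the predictable $\mathbb R^{d+k}$-valued processes with $\|Z\|^2:=E\int_0^T|Z_s|^2ds<\infty$. The martingale representation theorem [11, Section III.4] states that, for $t\le u$, every $\xi\in L^2(\mathcal F_u)$ equals $E_t\xi+\int_t^uZ\,dB$ for some $Z\in\mathcal H^2$.

The drivers generate an adapted $\mathbb R^n$-valued Markov process $X$. By this we mean that the law of $(X_u,B_u-B_t)_{u\ge t}$ given $\mathcal F_t$ depends only on $X_t$. The exercise dates are $0=t_0<\dots<t_L=T$. Stopping at $t_j$ pays

$$H_j=\Pi_j+\sum_{l>j}h_l,\qquad \Pi_j=\Pi(t_j,X_{t_j})\in L^2,\quad h_j=h(t_j,X_{t_j})\in L^2 .$$

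## 2.2 Preferences and Assumptions

A drift $q$ and intensities $\lambda$ are encoded as $\theta=\big(q,((\lambda^a-\lambda_P^a)/\sqrt{\lambda_P^a})_{a\le k}\big)$. The standing assumptions of KLLSS are as follows.

**(G1)** The penalty rate $r:[0,T]\times\mathbb R^{d+k}\to[0,\infty]$ is Borel. It is convex and lower semi-continuous in $\theta$, and $r(t,0)=0$.

**(G2)** Independent copies of the paths can be simulated exactly, also from a given state at an exercise date.

**(G3)** There is a compact set $\Theta$, on which all intensities are positive, such that $r(t,\theta)=\infty$ for $\theta\notin\Theta$.

Fix $K\ge1$ with $|\theta|\le K$ on $\Theta$. A *model* is a predictable $\Theta$-valued process $\theta$; all other equivalent measures carry an infinite penalty. Its density after time $t$ solves $D^\theta_{t,u}=1+\int_t^uD^\theta_{t,s-}\theta_s\,dB_s$. In particular,

$$D_t^\theta:=D^\theta_{t,T}=\exp\Big\{\int_t^Tq\,dW+\sum_a\int_t^T\log\frac{\lambda^a}{\lambda_P^a}\,dN^a-\int_t^T\Big(\frac{|q|^2}2+\sum_a(\lambda^a-\lambda_P^a)\Big)ds\Big\}.\tag{2.1}$$

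Each power of a density is a stochastic exponential times a bounded factor. Hence, uniformly in $\theta$, $t$ and $u$,

$$E_t\big[(D^\theta_{t,u})^p\big]\le c_p\quad(p\ge1),\qquad\text{and so}\qquad\|E_t[D_t^\theta\xi]\|\le c\|\xi\|.\tag{2.2}$$

Throughout, $c$ denotes a constant that depends only on the data of the problem.

The evaluation and the value of the stopping problem are

$$J_t^\theta(\xi)=E_t\Big[D_t^\theta\Big(\xi+\int_t^Tr(s,\theta_s)ds\Big)\Big],\qquad U_t(\xi)=\operatorname*{ess\,inf}_\theta J_t^\theta(\xi),\qquad V^*_{t_i}=\operatorname*{ess\,sup}_{\tau\ge i}U_{t_i}(H_\tau).$$

Here $\tau$ ranges over the stopping times of $(\mathcal F_{t_j})_j$ with values in $\{i,\dots,L\}$. Clearly $U_t$ is monotone.

# 3 Duality Theory

## 3.1 Duality between Penalties and Drivers

Define the driver

$$g(t,z)=\min_{\theta\in\Theta}\{z\theta+r(t,\theta)\}.$$

It is $K$-Lipschitz in $z$, and $-K|z|\le g(t,z)\le0$.

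A real Borel function on a Borel set with $\sigma$-compact sections has a Borel minimizer, provided it is lower semi-continuous and attains its minimum on each section (Brown and Purves [5, Corollary 1]). Applying this on $\{r<\infty\}$, we fix a Borel map $\vartheta(t,z)$ that attains the minimum above. The minimizers are the supergradients of $g(t,\cdot)$, so $\vartheta=\nabla_zg$ wherever the gradient exists.

For $Z\in\mathcal H^2$ put

$$M^Z_{t,u}=\int_t^uZ_s\,dB_s-\int_t^ug(s,Z_s)\,ds,\qquad\text{so that}\qquad\|M^Z_{t,u}-M^{Z'}_{t,u}\|\le c\|Z-Z'\|.\tag{3.1}$$

**Lemma 1** *Let $t\le u\le T$.*

*(a) Every $\xi\in L^2(\mathcal F_u)$ can be written as $\xi=\eta+M^Z_{t,u}$, with $\eta\in L^2(\mathcal F_t)$ and $Z\in\mathcal H^2$.*

*(b) Take any such representation and set $Z=0$ after $u$. Then, for every model $\theta$,*

$$J_t^\theta(\xi)=\eta+E_t\Big[D_t^\theta\int_t^T\big(r(s,\theta_s)+Z_s\theta_s-g(s,Z_s)\big)ds\Big].\tag{3.2}$$

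*Consequently $U_t(\xi)=\eta$.*

## 3.2 Martingale Duality

Start from $S_L=h_L$ and $V_L=G_L=\Pi_L$. For $j=L-1,\dots,0$ define

$$S_j=h_j+U_{t_j}(S_{j+1}),\quad G_j=\Pi_j-h_j+S_j,\quad C_j=U_{t_j}(V_{j+1}),\quad V_j=\max(G_j,C_j).$$

Lemma 1, applied period by period, shows that these variables are square-integrable. It also provides $Z^h,Z^*\in\mathcal H^2$ with

$$S_{j+1}=S_j-h_j+M^{Z^h}_{t_j,t_{j+1}},\qquad V_{j+1}=C_j+M^{Z^*}_{t_j,t_{j+1}}.\tag{3.3}$$

Call a stopping time $\tau\ge i$ *greedy* if $V_l=C_l$ for $i\le l<\tau$ and $V_\tau=G_\tau$. The first $l\ge i$ with $V_l=G_l$ is an example.

**Proposition 2**

*(a) For every $j$, $\ \sum_{l\ge j}h_l=S_j+M^{Z^h}_{t_j,T}$.*

*(b) $V_i=V^*_{t_i}$, and every greedy stopping time is optimal.*

*(c) For every $Z\in\mathcal H^2$, $\ U_0\big(\max_j(G_j+M^Z_{t_j,T})\big)\ge V_0^*$.*

*(d) $F^*:=\max_j(G_j+M^{Z^*}_{t_j,T})=V_0^*+M^{Z^*}_{0,T}$ almost surely.*

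# 4 The Algorithm

## 4.1 Step-Wise Description

We restate the method of KLLSS in our coordinates. Let $\pi=\{s_i\}$ be a grid that contains the exercise dates, with mesh $|\pi|$. Write $\Delta_i=s_{i+1}-s_i$ and $\Delta B_i=B_{s_{i+1}}-B_{s_i}$, and put $\lfloor s\rfloor=s_i$ for $s\in(s_i,s_{i+1}]$.

Let $\phi$ be a vector of square-integrable basis functions of a state at time $s_i$. Let $\hat E$ be the average over a sample of independent training paths. The regression of $y$ on $\phi$ is

$$R_i[y]=\phi^\top\hat E[\phi\phi^\top]^{-1}\hat E[\phi y],$$

taken to be zero if the matrix is singular. A *backward pass* from a terminal value is the recursion

$$\hat Z_i=\frac{R_i[\hat Y_{i+1}\Delta B_i]}{\Delta_i},\qquad\hat Y_i=R_i[\hat Y_{i+1}]+\int_{s_i}^{s_{i+1}}g(\lfloor s\rfloor,\hat Z_i)\,ds.\tag{4.1}$$

Vectors are regressed componentwise, and each regression may have its own basis. We regard $\hat Z$ as the step process equal to $\hat Z_i$ on $(s_i,s_{i+1}]$.

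**Step (1.)** Use the state $X$, and start from $\hat S_L=h_L$ and $\hat V_L=\hat G_L=\Pi_L$. On each period $[t_j,t_{j+1}]$ run two passes.

- The pass from $\hat S_{j+1}$ uses $N_0$ paths. It returns $\hat S_j-h_j$ and the integrand $\hat Z^h$.
- The pass from $\hat V_{j+1}$ uses $N_1$ paths. It returns $\hat C_j$ and the integrand $\hat Z^*$.

Set $\hat G_j=\Pi_j-h_j+\hat S_j$, $\hat V_j=\max(\hat G_j,\hat C_j)$ and $\hat M=M^{\hat Z^*}$. The primal estimator is $\hat V^{\rm prim}=\hat V_0$.

**Step (2.)** Use $N_2$ paths, with the state and terminal value

$$\mathcal X_i=\Big(X_{s_i},\ \hat M_{0,s_i},\ \max_{t_j\le s_i}(\hat G_j-\hat M_{0,t_j})\Big),\qquad\hat F=\max_j(\hat G_j+\hat M_{t_j,T}).$$

Thus $\hat F$ is the sum of the last two coordinates of the final state. One pass over $[0,T]$ returns the dual estimator $\hat V^{\rm dual}$ and an integrand $\hat Z^F$.

**Step (3.)** Define the models $\theta^h_s=\vartheta(\lfloor s\rfloor,\hat Z^h_s)$ and $\theta^F_s=\vartheta(\lfloor s\rfloor,\hat Z^F_s)$. Draw $N_3$ fresh outer paths. On each of them, and for each $j$, start $N_4$ fresh inner paths from $X_{t_j}$. Let $\tilde S_j$ be the inner average of

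$$D^{\theta^h}_{t_j}\zeta_j,\qquad\zeta_j=\sum_{l\ge j}h_l+\int_{t_j}^Tr(s,\theta^h_s)\,ds .$$

The estimator $\hat V^{\rm upp}$ is the outer average of

$$D_0^{\theta^F}\Big(\tilde F+\int_0^Tr(s,\theta^F_s)\,ds\Big),\qquad\tilde F=\max_j\big(\Pi_j-h_j+\tilde S_j+\hat M_{t_j,T}\big).$$

From now on, $E$ and $\|\cdot\|$ refer to fresh paths, with the training data held fixed. The symbol $\mathbb P$ refers to all simulations together. Each training sample is an initial segment of an infinite i.i.d. sequence.

## 4.2 Basis Functions and Time Dependence

Steps (1.) and (2.) have two idealized versions. In the *population version*, $\hat E$ is replaced by $E$. In the *exact version*, $R_i$ is replaced by $E_{s_i}$.

Each regression uses the first $m$ members of a sequence of functions that is fixed for the given grid. We omit members that, in the population version, are almost surely linear combinations of earlier ones. The population Gram matrices are then invertible, as the formulas of KLLSS presuppose.

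**(B1)** Each sequence used in Step (1.) at time $s_i$ has dense span in $L^2(\sigma(X_{s_i}))$.

**(B2)** Each sequence used in Step (2.) at time $s_i$ has dense span in $L^2(\sigma(\mathcal X_i))$, where $\mathcal X$ is the state of the exact version. Each member $\varphi(x,y)$ is continuous in $y\in\mathbb R^2$ and satisfies $|\varphi(x,y)|\le a(x)+b|y|$, for some constant $b$ and some $a$ with $a(X_{s_i})\in L^2$.

For example, the sines and cosines with rational frequency vectors satisfy both conditions for every law.

The algorithm freezes time on each cell of the grid. We control the effect by two conditions.

**(T1)** For almost every $t$, all the functions $g(\cdot,z)$ are continuous at $t$.

**(T2)** For all sufficiently fine $\pi$ there is a function $\omega^\pi:[0,T]\to[0,\infty)$ with $r(s,\cdot)\le r(\lfloor s\rfloor,\cdot)+\omega^\pi(s)$ for all $s$. Moreover, $\int_0^T\omega^\pi ds\to0$ as $|\pi|\to0$.

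Both hold if $r$ does not depend on time, or if $r$ is finite and continuous on $[0,T]\times\Theta$.

## 4.3 Main Result

**Theorem 3** *Assume (G1)–(G3).*

*(i) For every grid, all sample sizes and all values of the regression coefficients, $E[\hat V^{\rm upp}]\ge V_0^*$.*

*(ii) Under (B1) and (T1), and for $\hat V^{\rm dual}$ also (B2),*

$$\lim_{|\pi|\to0}\ \lim_{m\to\infty}\ \lim_{N_0,N_1\to\infty}\hat V^{\rm prim}=\lim_{|\pi|\to0}\ \lim_{m\to\infty}\ \lim_{N_0,N_1,N_2\to\infty}\hat V^{\rm dual}=V_0^*.$$

*The innermost limits exist almost surely and are deterministic.*

*(iii) Under (B1), (B2), (T1) and (T2), for every $\varepsilon>0$,*

$$\lim_{|\pi|\to0}\ \limsup_{m\to\infty}\ \limsup_{N_0,\dots,N_4\to\infty}\mathbb P\big(|\hat V^{\rm upp}-V_0^*|>\varepsilon\big)=0 .$$

*Suppose in addition that $\vartheta(\lfloor s\rfloor,z)$ and $r(s,\vartheta(\lfloor s\rfloor,z))$ are continuous in $z$. Then the inner limits exist for all sufficiently fine $\pi$, the innermost in probability, and $\lim_{|\pi|\to0}\lim_{m\to\infty}\lim_{N_0,\dots,N_4\to\infty}\hat V^{\rm upp}=V_0^*$.*

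KLLSS describe Step (3.) for drivers that are differentiable in $z$. For such drivers the additional hypothesis in (iii) holds if $r(s,\cdot)$ is continuous on its domain. It also holds if $r$ does not depend on time, since then $r(\vartheta(z))=g(z)-z\vartheta(z)$. The first assertion of (iii) covers arbitrary Borel choices of supergradients.

**Remark 4** Neither (T1) nor (T2) can simply be dropped. Take $X=W$ one-dimensional, no jumps, $T=L=1$, $h=0$, $\Pi_0=-2$ and $\Pi_1=W_1$. Let $r(t,\theta)$ be $0$ for $|\theta|\le a(t)$ and $\infty$ otherwise, where $0\le a\le2$. Then $g(t,z)=-a(t)|z|$, $Z^*=1$ and $V_0^*=-\int_0^1a(t)\,dt$.

If $a$ is the indicator of the irrationals, then $V_0^*=-1$. On rational grids the scheme sees the driver $0$, so $\hat V^{\rm prim}$ tends to $0$.

If $a(t)=2-t$, then (T1) holds, and $\hat Z^F\to1$ by (A.5) below. Whenever $\hat Z^F_i\ne0$, we have $|\theta^F_s|=2-s_i>a(s)$ on the whole cell. Hence $\hat V^{\rm upp}=+\infty$ with probability tending to one.

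Both failures come from freezing time. Suppose $\lfloor s\rfloor$ is replaced by $s$ in (4.1) and in Step (3.), with (G2) covering the resulting densities. Then the proofs apply unchanged with $\omega^\pi=0$, and neither condition is needed.

**Remark 5** KLLSS ask only that the bases span, although the proof of their Lemma 23 also invokes continuity. The state of Step (2.) changes with $m$, so spanning for each state separately says nothing about the first $m$ functions: they could all be supported on an event of tiny probability. Condition (B2) supplies the missing uniformity.

Alternatively, give Step (2.) its own number $m'$ of basis functions, taken from sequences that span for the state actually produced by Step (1.). If $N_2\to\infty$ and then $m'\to\infty$ before the limits in Step (1.) are taken, no continuity or growth is needed. Indeed, the state is then fixed, so Lemma 9 applies to it as it does to $X$, and Lemma 8 allows any terminal value.

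**Remark 6** We make no claim about moments with respect to the training data, which enter through inverses of empirical Gram matrices. Such $L^2$ convergence is stated in the auxiliary Theorem 21 of KLLSS, but not in their Theorem 16. For fixed training data, (A.8) and (A.10) below bound $E|\hat V^{\rm upp}-V_0^*|$ explicitly.

# 5 Optimal Stopping Times

Under (B1) and (T1), the proof of Theorem 3 shows that $\hat G_j\to G_j$ and $\hat C_j\to C_j$ in the iterated limit. We may therefore take a sequence of runs, indexed by $\nu$, along which these converge in $\mathbb P$-probability. Let $\tau_i^\nu$ be the first $j\in\{i,\dots,L-1\}$ with $\hat G_j>\hat C_j$, or $L$ if there is none. The following is the content of Theorem 18 of KLLSS. It remains true if the rule uses $G_j$ in place of $\hat G_j$.

**Corollary 7** *Along any such sequence there are optimal stopping times $\tau_i^{*,\nu}$ with $\mathbb P(\tau_i^\nu\ne\tau_i^{*,\nu})\to0$. Moreover, $\mathbb P(\tau^\nu_i\ne i,\ G_i>C_i)\to0$ for $i<L$. If $G_j\ne C_j$ almost surely for all $j<L$, then $\tau_i^\nu$ converges in probability to the unique greedy stopping time.*

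# 6 Conclusion

Under the conditions of Theorem 3, the convergence and the upward bias of the method follow from the identity (3.2), the pasting argument behind Proposition 2 and the Bessel inequality (A.3). No smoothness of the rewards and no stochastic differential equation for $X$ is used. Rates in the mesh and in the number of basis functions would require more regularity, and we do not address them.

# A Appendix: Proofs

## A.1 Duality

**Proof of Lemma 1:** (a) Suppose first that $K^2(u-t)<1$. For $Z\in\mathcal H^2$ supported on $(t,u]$, martingale representation gives

$$\xi+\int_t^ug(s,Z_s)\,ds=\eta+\int_t^uZ'\,dB,\qquad\eta\in L^2(\mathcal F_t).$$

By the Itô isometry and Cauchy-Schwarz, the map $Z\mapsto Z'$ has Lipschitz constant at most $K\sqrt{u-t}<1$. Its fixed point gives the representation. In general, cut $[t,u]$ into short intervals and work backward.

(b) Since $g(s,0)=0$, we have $\xi=\eta+M^Z_{t,T}$. By (2.2), $D^\theta_{t,\cdot}$ is a square-integrable martingale. The Itô isometry and the tower property give

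$$E_t\Big[D_t^\theta\int_t^TZ\,dB\Big]=E_t\int_t^TD^\theta_{t,s}Z_s\theta_s\,ds=E_t\Big[D_t^\theta\int_t^TZ_s\theta_s\,ds\Big].$$

This proves (3.2). The integrand in (3.2) is non-negative, and it vanishes for $\theta_s=\vartheta(s,Z_s)$. Hence $U_t(\xi)=\eta$. ∎

**Proof of Proposition 2:** Summing the first equation in (3.3) gives (a). In particular, $H_j=G_j+M^{Z^h}_{t_j,T}$. Summing the second gives, for $j\ge i$,

$$G_j\le V_j=V_i+M^{Z^*}_{t_i,t_j}-\sum_{i\le l<j}(V_l-C_l)\le V_i+M^{Z^*}_{t_i,t_j}.\tag{A.1}$$

Equality holds throughout when $j$ is replaced by a greedy stopping time.

Given $Z\in\mathcal H^2$ and $\tau\ge i$, let $Z'$ equal $Z^*$ up to time $t_\tau$ and $Z$ afterwards. By (A.1), $G_\tau+M^Z_{t_\tau,T}\le V_i+M^{Z'}_{t_i,T}$. Monotonicity and Lemma 1(b) now yield

$$U_{t_i}\big(G_\tau+M^Z_{t_\tau,T}\big)\le V_i,\qquad\text{with equality if }\tau\text{ is greedy.}$$

Taking $Z=Z^h$ gives (b). Taking $i=0$ and $\tau$ greedy gives (c), because the maximum over $j$ dominates the term $j=\tau$. Finally, (A.1) and its equality case show that $\max_j(G_j-M^{Z^*}_{0,t_j})=V_0$, which is (d). ∎

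## A.2 The Backward Passes

For $Z\in\mathcal H^2$, let $\bar Z$ be the step process with values $\bar Z_i=\Delta_i^{-1}E_{s_i}\int_{s_i}^{s_{i+1}}Z_s\,ds$. Put

$$\rho_\pi(Z)=\|Z-\bar Z\|+\|g(\lfloor\cdot\rfloor,Z)-g(\cdot,Z)\| .$$

Under (T1), $\rho_\pi(Z)\to0$ as $|\pi|\to0$. For the second term this is dominated convergence. For the first, note that $\bar Z$ is the orthogonal projection of $Z$ onto the predictable step processes on $\pi$. The claim is therefore clear for bounded continuous adapted $Z$, and these are dense in $\mathcal H^2$.

**Lemma 8** *Let $|\pi|\le1/(8K^2)$, let $t<u$ be grid points, and let $\xi=\eta+M^Z_{t,u}$ as in Lemma 1. Suppose that the exact backward pass from some $\hat\xi\in L^2(\mathcal F_u)$ returns $\hat\eta$ at time $t$ and the integrand $\hat Z$. Then*

$$\|\hat\eta-\eta\|+\|(\hat Z-Z)1_{(t,u]}\|\le c\big(\|\hat\xi-\xi\|+\rho_\pi(Z)\big).\tag{A.2}$$

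**Proof** Put

$$e_i=\hat Y_i-\eta-M^Z_{t,s_i},\qquad d_i=\int_{s_i}^{s_{i+1}}\big(g(\lfloor s\rfloor,\hat Z_i)-g(s,Z_s)\big)ds .$$

By (4.1), (3.1) and the Itô isometry,

$$E_{s_i}[e_{i+1}+d_i]=e_i,\qquad E_{s_i}[(e_{i+1}+d_i)\Delta B_i]=\Delta_i(\hat Z_i-\bar Z_i).$$

Given $\mathcal F_{s_i}$, the constant $1$ and the components of $\Delta B_i/\sqrt{\Delta_i}$ are orthonormal. With $a_i=\Delta_i\|\hat Z_i-\bar Z_i\|^2$, Bessel's inequality therefore gives

$$\|e_i\|^2+a_i\le\|e_{i+1}+d_i\|^2.\tag{A.3}$$

Let $b_i=E\int_{s_i}^{s_{i+1}}|g(\lfloor s\rfloor,\bar Z_i)-g(s,Z_s)|^2ds$. By the Lipschitz property of $g$ and Cauchy-Schwarz,

$$\|d_i\|^2\le2\Delta_i(K^2a_i+b_i),\qquad\sum_ib_i\le K^2\rho_\pi(Z)^2 .$$

For $0<\gamma\le1$ we have $(x+y)^2\le(1+\gamma)x^2+2y^2/\gamma$. Using this in (A.3) with $\gamma=8K^2\Delta_i$, we obtain

$$\|e_i\|^2+\tfrac12a_i\le(1+8K^2\Delta_i)\|e_{i+1}\|^2+b_i .$$

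Iterating over the cells of $(t,u]$ yields

$$\|\hat\eta-\eta\|^2+\tfrac12\sum_ia_i\le e^{8K^2T}\big(\|\hat\xi-\xi\|^2+K^2\rho_\pi(Z)^2\big).$$

Since $\sum_ia_i=\|(\hat Z-\bar Z)1_{(t,u]}\|^2$ and $\|Z-\bar Z\|\le\rho_\pi(Z)$, (A.2) follows. ∎

We call the variables $\hat Y_i$ and $\hat Z_i$ of the passes their *outputs*.

**Lemma 9** *Fix $\pi$. Assume (B1), and for Step (2.) also (B2).*

*(a) Fix $m$ and let $N_0,N_1,N_2\to\infty$. For almost all training data, the outputs converge in $L^2$ to those of the population version.*

*(b) As $m\to\infty$, the outputs of the population version converge in $L^2$ to those of the exact version.*

**Proof** There are finitely many regressions, and we use induction in the order in which they are performed. Each has a response $\hat Y_{i+1}w$, where $w$ is $1$ or a component of $\Delta B_i$.

(a) The regressors $\phi$ and the variable $\hat Y_{i+1}$ are functions of the path and of the vector $\beta$ of previously fitted coefficients. They are continuous in $\beta$. For $\beta$ in a bounded set they are dominated by square-integrable variables, by the linear growth of $g$ and (B2). The bound for $\phi$ can be taken $\mathcal F_{s_i}$-measurable, so its product with $w$ is also square-integrable. Thus each entry $f(\beta)$ of $\phi\phi^\top$ and of $\phi\hat Y_{i+1}w$ is continuous in $\beta$ and locally dominated in $L^1$.

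Suppose the fitted vector $\hat\beta$ converges almost surely to its population value $\beta_0$. For each $\varepsilon>0$, the strong law of large numbers gives

$$\limsup\big|\hat Ef(\hat\beta)-Ef(\beta_0)\big|\le E\sup_{|\beta-\beta_0|\le\varepsilon}|f(\beta)-f(\beta_0)|\qquad\text{almost surely.}$$

The right-hand side tends to zero with $\varepsilon$. The population Gram matrix is invertible, so the next coefficients converge as well. Hence all coefficients converge, and dominated convergence proves (a).

(b) Let $y^m$ and $y$ denote $E_{s_i}[\hat Y_{i+1}w]$ in the population and exact versions. By the induction hypothesis and conditional Cauchy-Schwarz, $y^m\to y$ in $L^2$. The population regression returns $P^my^m$, where $P^m$ is the orthogonal projection onto the span of its regressors. Since

$$\|P^my^m-y\|\le\|y^m-y\|+\|P^my-y\|,$$

it suffices to show that the distance from $y$ to this span tends to zero.

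In both steps, $\hat Y_{i+1}$ is a function of the state at $s_{i+1}$. That state is a function of the state at $s_i$, of $X_{s_{i+1}}$ and of $\Delta B_i$. By the Markov property, $y$ is a function of the exact state at $s_i$. So for any $\varepsilon>0$, some finite combination $\varphi$ of basis functions, evaluated at the exact state, is within $\varepsilon$ of $y$.

In Step (1.) the state does not depend on $m$, and we are done. In Step (2.) the population state converges in $L^2$ to the exact one in its last two coordinates, by the result for Step (1.) and (3.1). Continuity and linear growth then imply that the values of $\varphi$ converge in $L^2$. So the distance is eventually at most $2\varepsilon$. ∎

## A.3 The Main Result

Fix the training data. We replace the averages in Step (3.) by their means and define

$$\bar S_j=J^{\theta^h}_{t_j}\Big(\sum_{l\ge j}h_l\Big),\qquad\bar F=\max_j\big(\Pi_j-h_j+\bar S_j+\hat M_{t_j,T}\big),\qquad\Psi=J_0^{\theta^F}(\bar F).$$

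Let $\mathcal F_T$ be the $\sigma$-field of one outer path. By the Markov property, given $\mathcal F_T$, the variable $\tilde S_j$ is an average of $N_4$ independent draws from the law of $D^{\theta^h}_{t_j}\zeta_j$ given $\mathcal F_{t_j}$. In particular, $E[\tilde S_j|\mathcal F_T]=\bar S_j$.

**Proof of Theorem 3(i):** We have $\tilde F\ge\Pi_L$, so the expectations below exist in $(-\infty,\infty]$. By Proposition 2(a) and Lemma 1(b), $\bar S_j\ge S_j$. Hence

$$E[\tilde F|\mathcal F_T]\ge\bar F\ge\max_j(G_j+\hat M_{t_j,T}).$$

Proposition 2(c) now gives

$$E[\hat V^{\rm upp}]\ge\Psi\ge U_0\Big(\max_j(G_j+\hat M_{t_j,T})\Big)\ge V_0^*.\qquad∎$$

**Proof of Theorem 3(ii):** By Lemma 9, the two inner limits exist and lead to the exact version. Consider that version, and let $|\pi|\to0$.

Apply Lemma 8 to the representations (3.3), for $j=L-1,\dots,0$. The maximum is Lipschitz, so backward induction gives

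$$\hat S_j\to S_j,\quad\hat G_j\to G_j,\quad\hat C_j\to C_j,\quad\hat V_j\to V_j,\quad\hat Z^h\to Z^h,\quad\hat Z^*\to Z^*\tag{A.4}$$

in $L^2$ and $\mathcal H^2$, respectively. By Proposition 2(b), $\hat V^{\rm prim}\to V_0^*$.

By (A.4), (3.1) and Proposition 2(d), $\hat F\to F^*=V_0^*+M^{Z^*}_{0,T}$ in $L^2$. One more application of Lemma 8, on $[0,T]$, gives

$$\hat V^{\rm dual}\to V_0^*,\qquad\hat Z^F\to Z^*.\tag{A.5}$$

This proves (ii). ∎

**Proof of Theorem 3(iii):** Put

$$\delta=\|\hat Z^h-Z^h\|+\|\hat Z^*-Z^*\|+\|\hat Z^F-Z^*\|+\rho_\pi(Z^h)+\rho_\pi(Z^*)+\int_0^T\omega^\pi ds .$$

By Lemma 9, (A.4) and (A.5), $\delta$ tends to zero in the iterated limit. Its innermost limit exists almost surely and is deterministic.

*The bias.* Let $\hat Z\in\mathcal H^2$ and $\theta_s=\vartheta(\lfloor s\rfloor,\hat Z_s)$. By (T2) and the definition of $\vartheta$,

$$0\le r(s,\theta_s)\le\omega^\pi(s)+g(\lfloor s\rfloor,\hat Z_s)-\hat Z_s\theta_s\le\omega^\pi(s)+K|\hat Z_s|.\tag{A.6}$$

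So, for any $Z\in\mathcal H^2$, the gap in (3.2) satisfies

$$0\le r(s,\theta_s)+Z_s\theta_s-g(s,Z_s)\le\omega^\pi(s)+2K|\hat Z_s-Z_s|+|g(\lfloor s\rfloor,Z_s)-g(s,Z_s)|.\tag{A.7}$$

We use (3.2), (A.7) and (2.2) twice. With $(\hat Z,Z)=(\hat Z^h,Z^h)$ and Proposition 2(a), they give $\|\bar S_j-S_j\|\le c\delta$. By (3.1), it follows that $\|\bar F-F^*\|\le c\delta$. With $(\hat Z,Z)=(\hat Z^F,Z^*)$ and Proposition 2(d), they give $|J_0^{\theta^F}(F^*)-V_0^*|\le c\delta$. By (2.2) once more,

$$|\Psi-V_0^*|\le c\delta.\tag{A.8}$$

*The sampling error.* Let $\Gamma_N$ be the average of $N$ independent copies of a variable $\Gamma$ with $A=E|\Gamma|^{3/2}\in(0,\infty)$. Split $\Gamma$ at the level $|\Gamma|=\kappa:=(AN)^{2/3}$. Bounding the small part by its variance and the large part by its mean gives

$$E|\Gamma_N-E\Gamma|\le\big(A\kappa^{1/2}/N\big)^{1/2}+2A\kappa^{-1/2}=3N^{-1/3}\|\Gamma\|_{L^{3/2}}.\tag{A.9}$$

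If $\Gamma=D\zeta$, with $D$ one of our densities, then $\|\Gamma\|_{L^{3/2}}\le\|D\|_{L^6}\|\zeta\|\le c\|\zeta\|$. The same holds conditionally. Applied to the inner averages, this gives

$$E\big[|\tilde S_j-\bar S_j|\,\big|\,\mathcal F_T\big]\le cN_4^{-1/3}E_{t_j}[\zeta_j^2]^{1/2}.$$

By (A.6) and the bound on $\bar F-F^*$, the norms of $\zeta_j$ and of $\bar F+\int_0^Tr(s,\theta^F_s)ds$ are at most $c(1+\delta)$. Replacing $\tilde F$ by $\bar F$ in the outer average therefore causes a mean absolute error of at most

$$\sum_jE\big[D_0^{\theta^F}|\tilde S_j-\bar S_j|\big]\le c(1+\delta)N_4^{-1/3}.$$

The resulting average has mean $\Psi$, and (A.9) applies to it. Thus

$$E|\hat V^{\rm upp}-\Psi|\le c(1+\delta)\big(N_3^{-1/3}+N_4^{-1/3}\big).\tag{A.10}$$

Combine (A.8) and (A.10) with Markov's inequality, and use bounded convergence over the training data. This proves the first assertion of (iii).

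*The inner limits.* Assume the additional continuity hypothesis, and fix a sufficiently fine $\pi$. We claim that $\Psi$ is a continuous function of the step processes $(\hat Z^h,\hat Z^*,\hat Z^F)$ in $\mathcal H^2$.

Take a convergent sequence of such triples. Passing to subsequences, we may assume that it converges almost surely and is dominated in $L^2$. Then the models converge. By (2.1) the densities converge in probability, and by (2.2) in every $L^p$ with $p<\infty$. The penalty integrals converge in $L^2$, by (A.6) and dominated convergence. Hölder's inequality shows that $\bar S_j$ and $\bar F$ converge in $L^{3/2}$, and then that $\Psi$ converges. This proves the claim.

By Lemma 9, the two inner limits of $\Psi$ exist. By (A.10) they are also the inner limits of $\hat V^{\rm upp}$, and by (A.8) they tend to $V_0^*$ as $|\pi|\to0$. ∎

**Proof of Corollary 7:** Let $\tau_i^{*,\nu}$ be the first $j\in\{i,\dots,L-1\}$ at which either $G_j>C_j$, or $G_j=C_j$ and $\hat G_j>\hat C_j$. If there is none, let it be $L$. For fixed training data this stopping time is greedy, and hence optimal.

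It coincides with $\tau_i^\nu$ unless, for some $j$,

$$0<|G_j-C_j|\le|\hat G_j-G_j|+|\hat C_j-C_j| .$$

The probability of this event tends to zero. The remaining assertions follow because $\tau_i^{*,\nu}=i$ on $\{G_i>C_i\}$, and because there is only one greedy stopping time when there are no ties. ∎
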